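# A Short Proof of the Reach-Avoid Guarantee for Contact-based Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns diffusions that are reset by a controlled stochastic kernel whenever they meet a guard. Xia and Cosner proved that a reach-avoid contact certificate at level $\lambda$, with a compatible reset policy, brings such a system to its target before the unsafe set with probability at least $1-1/\lambda$. They assume that resets leave the guard by a uniform margin, in position or in velocity, and that this separating quantity has bounded drift and diffusion. We give a shorter proof under the same assumptions. First, we exclude Zeno executions path by path: every completed excursion lowers one continuous Itô process by a fixed amount. Next, we telescope Dynkin's inequality over the contacts and pass to the limit by Fatou's lemma. A single inequality results, and it contains both the probability bound and the bound on the mean settling time. No dwell-time estimate, Borel–Cantelli lemma or maximal inequality is needed.

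## I. INTRODUCTION

Stochastic hybrid systems combine noisy continuous motion with random discrete transitions [2], [3]. In mechanical models the transitions are often contacts: they occur when the state meets a guard, and they are the only moments at which a controller can act. Xia and Cosner [1] introduced certificates for this class. A certificate is a nonnegative function $V$ that, below a level $\lambda$ and off the target, decreases at rate $\zeta$ along the flow and does not increase on average at a contact. Their main theorem turns these local conditions into a reach-avoid guarantee over the infinite horizon.

The proof in [1] has four stages. An exponential martingale inequality bounds each dwell time from below with positive probability, and the conditional Borel–Cantelli lemma then excludes Zeno behavior. A frozen copy of $V$ is shown to be a continuous-time supermartingale. A second supermartingale shows that the run settles. Finally, Ville's inequality bounds the probability of failure.

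This note makes two simplifications, under the assumptions of [1] recalled in Section II. Firstly, dwell times need not be estimated at all. If contacts accumulated in finite time, a certain continuous path would tend to $-\infty$ on a bounded interval. Secondly, the other three stages reduce to the inequality

$$\mathbb E_{x_0}\big[V(\xi)+\zeta\psi\big]\le V(x_0),$$

where $\psi$ is the time at which the run settles and $\xi$ is the state in which it does so. We prove this by induction over the contacts, comparing only expectations. Markov's inequality then gives the guarantee.

### A. Related Work

*Contact certificates.* The model, the certificate and the theorem are due to [1], which contains the only earlier proof we know. We also take from [1] the choice of the scalar that separates a reset from the next contact, and the alternation of flow and reset estimates. None of its lemmas is used. Its conditional dwell-time bounds are not part of the main theorem, and we do not recover them.

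*Lyapunov and supermartingale methods.* Probability bounds from nonnegative Lyapunov functions originate with Kushner [4] and underlie stochastic barrier certificates [5]. Certificates that also force progress toward a target appear in [6] for discrete time and in [7] for diffusions. Passing from a drift condition to an expected cost by Dynkin's formula and Fatou's lemma is the standard Foster–Lyapunov technique [8]. Lemma 2 is an instance of it.

*Accumulation of jumps.* Keeping post-jump states away from the jump set is a classical hypothesis for piecewise-deterministic processes [9] and in stochastic hybrid control [10]. It is also a familiar fact that a continuous path cannot make infinitely many moves of a fixed size in finite time. Lemma 1 applies that fact to the excursions glued end to end.

## II. PROBLEM FORMULATION

We work in the setting of [1]. On a filtered probability space satisfying the usual conditions, let $W$ be an $(\mathcal F_t)$-Wiener process. The system on $\mathcal X\subseteq\mathbb R^l$ is

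$$
\begin{cases}
\mathrm dx=f(x)\,\mathrm dt+g(x)\,\mathrm dW, & x\in\mathcal C:=\{h>0\},\\[2pt]
x^+\sim Q(\cdot\mid x^-,u), & x^-\in\Gamma:=\{h=0\}.
\end{cases}\tag{1}
$$

Here $f,g\in C^2$ are Lipschitz, $h\in C^4$ has $0$ as a regular value, $Q$ is a stochastic kernel, and $u$ belongs to a nonempty action set $A(x^-)$. As in [1], states lie in $\mathcal C\cup\Gamma$, where the dynamics are defined.

### A. Executions and operators

Fix a reset policy $u=\pi(x^-)$ and an initial state $x_0$. Put $\tau_0:=0$ and $x_0^+:=x_0$. The *$k$-th arc* is the continuous solution of the differential equation in (1) that starts from $x_k^+$ at time $\tau_k$. It ends at the *contact time* $\tau_{k+1}$, the first time $t>\tau_k$ at which it lies in $\Gamma$. For $k=0$ we allow $t=0$. If there is no such time, this contact time and all later ones are $\infty$.

When $\tau_{k+1}<\infty$, the endpoint of the arc is $x_{k+1}^-\in\Gamma$. Conditionally on everything that precedes the reset, $x_{k+1}^+$ has law $Q(\cdot\mid x_{k+1}^-,\pi(x_{k+1}^-))$.

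The execution $x(t)$ follows the $k$-th arc on $[\tau_k,\tau_{k+1})$. It is adapted and right-continuous for $t<\tau_\infty:=\lim_k\tau_k$, and we set $x(0^-):=x_0$. A set is *entered* at time $t$ if it contains $x(t^-)$ or $x(t)$. The *entering state* is $x(t^-)$ if the set contains that point, and $x(t)$ otherwise. Contact and entrance times are stopping times by the debut theorem.

For $F\in C^2$, write $\mathcal LF:=\nabla F\cdot f+\frac12\operatorname{tr}(gg^\top\nabla^2F)$. Along an arc, Itô's formula [11] reads

$$\mathrm dF(x)=\mathcal LF(x)\,\mathrm dt+\nabla F^\top g(x)\,\mathrm dW.\tag{2}$$

### B. Problem statement

We are given a Borel initial set $\mathcal X_0$, a closed target $\mathcal X_{\rm t}$, and a Borel unsafe set $\mathcal X_{\rm u}$ disjoint from both. For a confidence $p\in[0,1)$, put $\lambda:=1/(1-p)$. The goal is to guarantee that, from each $x_0\in\mathcal X_0$, the execution enters $\mathcal X_{\rm t}$ before visiting $\mathcal X_{\rm u}$ with probability at least $p$.

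### C. Assumptions

**Assumption 1** (Separation and bounded data). One of the following cases holds:

- (i) $\chi:=h$;
- (ii) $\nabla h^\top g\equiv0$ on $\mathcal X$, and $\chi:=\mathcal Lh$.

In that case, there are constants $\delta>0$ and $A_{\max},\bar\sigma<\infty$ such that:

- **(B1)** $\chi(x^+)\ge\delta$ for all $x^-\in\Gamma$, all $u\in A(x^-)$ and $Q(\cdot\mid x^-,u)$-a.e. $x^+$;
- **(B2)** $|\mathcal L\chi|\le A_{\max}$ and $\|\nabla\chi^\top g\|\le\bar\sigma$ on $\mathcal X$.

In both cases $\chi\in C^2$, by the smoothness of $f$, $g$ and $h$.

**Assumption 2** (Regularity). The function $V$ is $C^2$ on $\mathcal X$. The policy $\pi$ is Borel, with $\pi(x^-)\in A(x^-)$.

## III. THE REACH-AVOID GUARANTEE

Given $V$ and $\lambda$, put

$$S:=\mathcal X_{\rm t}\cup\{V\ge\lambda\},\qquad \Gamma_\lambda:=\Gamma\setminus S.$$

The set $S$ is closed in $\mathcal X$. Let $\psi$ be its entrance time, with $\psi=\infty$ if it is never entered, and let $\xi$ be the entering state.

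**Definition 1** (Reach-avoid contact certificate). $V$ is a *certificate* at level $\lambda$ and rate $\zeta>0$ if

- **(C1)** $V\ge0$ on $\mathcal X$;
- **(C2)** $V\le1$ on $\mathcal X_0$;
- **(C3)** $V\ge\lambda$ on $\mathcal X_{\rm u}$;
- **(C4)** $\mathcal LV\le-\zeta$ on $\mathcal C\setminus S$.

**Definition 2** (Compatible policy). The policy $\pi$ is *compatible* with $V$ if

$$\int V(x^+)\,Q(\mathrm dx^+\mid x^-,\pi(x^-))\le V(x^-)\qquad\text{for all }x^-\in\Gamma_\lambda.\tag{3}$$

We have left out two further hypotheses of [1]. Its jump condition (C5) follows from (3), and its integrability condition (R2) is not needed.

**Theorem 1** (Reach-avoid guarantee). *Let Assumptions 1 and 2 hold, let $V$ be a certificate, and let $\pi$ be compatible with $V$. From every initial state $x_0$,*

$$\mathbb P_{x_0}[\psi<\infty]=1\qquad\text{and}\qquad\mathbb E_{x_0}\big[V(\xi)+\zeta\psi\big]\le V(x_0).\tag{4}$$

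*Moreover, for every $x_0\in\mathcal X_0$,*

$$\mathbb P_{x_0}\big[\xi\in\mathcal X_{\rm t}\ \text{ and }\ x(t)\notin\mathcal X_{\rm u}\ \ \forall t<\psi\big]\ \ge\ 1-\frac1\lambda\ =\ p.\tag{5}$$

The first part of (4), together with (5), is Theorem 1 of [1]. The second part of (4) also contains the settling bound $\mathbb E[\psi]\le V(x_0)/\zeta$ of that paper.

The proof uses two independent lemmas. The first concerns only the plant, and the second does not use (B2) or the absence of Zeno behavior.

**Lemma 1** (Non-Zeno). *Under Assumption 1, for any reset policy, $\tau_k\to\infty$ almost surely.*

*Proof.* Let $k\ge1$ and $\tau_{k+1}<\infty$. We claim that

$$\chi(x_k^+)\ge\delta\qquad\text{and}\qquad\chi(x_{k+1}^-)\le0.$$

The first inequality is (B1). In case (i), the second holds because $h=0$ on $\Gamma$. In case (ii), (2) shows that $h$ is continuously differentiable in time along the arc, with derivative $\chi$. It starts nonnegative with positive slope, so $\tau_{k+1}>\tau_k$. It stays nonnegative and ends at $0$, so its final slope is at most $0$.

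Now glue the increments of $\chi$ along the arcs, leaving out the jumps:

$$I_t:=\int_0^t\mathbf 1[\tau_1\le r<\tau_\infty]\,\Big(\mathcal L\chi(x(r))\,\mathrm dr+\nabla\chi^\top g(x(r))\,\mathrm dW_r\Big).$$

By (B2) the integrands are bounded. Hence $I$ is almost surely finite and continuous on all of $[0,\infty)$, whether or not $\tau_\infty$ is finite. By (2) and the claim,

$$I_{\tau_{k+1}}-I_{\tau_k}=\chi(x_{k+1}^-)-\chi(x_k^+)\le-\delta,$$

and therefore

$$I_{\tau_k}\le-(k-1)\delta\qquad\text{whenever }k\ge1\text{ and }\tau_k<\infty.\tag{6}$$

A continuous function is bounded on bounded intervals, so the sequence $(\tau_k)$ cannot be bounded. ∎

Next we follow the execution one contact at a time, stopping it in $S$. Start from $(T_0,Z_0):=(0,x_0)$. Each round has two moves.

- *Flow.* From $Z_k$ at time $T_k$, follow the current arc until it meets $S$ or ends at a contact. Call that time $T_{k+1}$ and the state reached $Y_{k+1}$. If $Z_k\in S$, this move takes no time and $Y_{k+1}=Z_k$.
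- *Reset.* If $Y_{k+1}\in S$, put $Z_{k+1}:=Y_{k+1}$. Otherwise $Y_{k+1}=x_{k+1}^-\in\Gamma_\lambda$, and we put $Z_{k+1}:=x_{k+1}^+$.

Lemma 2 shows that each round ends in finite time. Since $S$ is closed and arcs are continuous, the rounds halt exactly at the entering state of $S$. Thus $T_k=\tau_k\wedge\psi$, and

$$(T_k,Z_k)=\begin{cases}(\tau_k,x_k^+)&\text{if }Z_k\notin S,\\ (\psi,\xi)&\text{if }Z_k\in S.\end{cases}\tag{7}$$

**Lemma 2** (Dynkin's inequality at the contacts). *Under Assumption 2, (C1), (C4) and (3), every $T_k$ is almost surely finite and*

$$\mathbb E\big[V(Z_k)+\zeta T_k\big]\le V(x_0).$$

*Proof.* The case $k=0$ is trivial. Assume the statement for $k$, and put $D:=T_{k+1}-T_k$. Let $y(t)$ be the state of the flow move after time $t\wedge D$. For $0<t<D$ it lies in $\mathcal C\setminus S$, so (2) and (C4) give

$$V(y(t))+\zeta\,(t\wedge D)\le V(Z_k)+N_t,$$

where $N$ is a continuous local martingale for $(\mathcal F_{T_k+t})_{t\ge0}$ with $N_0=0$.

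Take expectations at the times $\rho_n:=n\wedge\inf\{t:|N_t|\ge n\}$, which increase to $\infty$ and satisfy $\mathbb E[N_{\rho_n}]=0$. Both terms on the left are nonnegative. Fatou's lemma therefore gives first $\zeta\,\mathbb E[D]\le\mathbb E[V(Z_k)]<\infty$, so that $D<\infty$ almost surely, and then

$$\mathbb E\big[V(Y_{k+1})+\zeta D\big]\le\mathbb E[V(Z_k)].$$

The event $\{Y_{k+1}\in\Gamma_\lambda\}$ is decided before the reset is drawn. On it (3) applies, and off it $Z_{k+1}=Y_{k+1}$. Hence

$$\mathbb E[V(Z_{k+1})]\le\mathbb E[V(Y_{k+1})].$$

Combining the last two displays and adding $\zeta\,\mathbb E[T_k]$ completes the induction. ∎

### A. Proof of the Main Theorem

*Proof of Theorem 1.* By Lemma 2 and Fatou's lemma,

$$\mathbb E\Big[\liminf_{k\to\infty}\big(V(Z_k)+\zeta T_k\big)\Big]\le V(x_0).$$

On the event that no $Z_k$ lies in $S$, (7) and Lemma 1 give $T_k=\tau_k\to\infty$. The lower limit is infinite there, so this event is null. Almost surely, then, $(T_k,Z_k)=(\psi,\xi)$ for all large $k$. This proves (4).

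If $\xi\notin\mathcal X_{\rm t}$, then $V(\xi)\ge\lambda$. Markov's inequality and (4) give

$$\mathbb P_{x_0}[\xi\notin\mathcal X_{\rm t}]\le V(x_0)/\lambda,$$

which is at most $1/\lambda$ on $\mathcal X_0$ by (C2). Finally, $\mathcal X_{\rm u}\subseteq S$ by (C3), so the execution does not visit $\mathcal X_{\rm u}$ before $\psi$. This proves (5). ∎

**Remark 1** (Assumptions on the corridor only). If the execution is stopped at $\psi$, it suffices to have (B1) for $x^-\in\Gamma_\lambda$ and $u=\pi(x^-)$, and (B2) on $\mathcal X\setminus S$. Indeed, replace $\tau_\infty$ by $\tau_\infty\wedge\psi$ in the definition of $I$. The integrands remain bounded, and (6) holds whenever $\tau_k<\psi$. So $\tau_k\to\infty$ on the event that no $Z_k$ lies in $S$, which is the only use made of Lemma 1.

## IV. AN APPLICATION: COUNTING CONTACTS

In [1], the dwell-time estimates also serve to bound the number $j_\psi$ of contacts before $\psi$. A bound of this kind can be read directly from (6). It plays no part in the proof above.

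**Corollary 1** (Contact budget). *Under the hypotheses of Theorem 1, or their weaker form in Remark 1, put $m:=V(x_0)/\zeta$. Then*

$$\mathbb E[j_\psi]\le1+\frac{A_{\max}\,m+2\bar\sigma\sqrt m}{\delta}.$$

*Proof.* Let $M$ be the martingale part of $I$, stopped at $\psi$. Applying (6) at the last contact before $\psi$ gives

$$(j_\psi-1)\,\delta\le A_{\max}\psi+\sup_t|M_t|,$$

and this is trivially true if there is no such contact. Doob's $L^2$ inequality and the Itô isometry [11] give $\mathbb E[\sup_tM_t^2]\le4\bar\sigma^2\,\mathbb E[\psi]$. Now take expectations, using the Cauchy–Schwarz inequality and $\mathbb E[\psi]\le m$. ∎

*Example.* For the hopping robot in [1, Sec. IV-B], the reported constants are $\delta=0.35$, $A_{\max}=1$, $\bar\sigma=0.05$ and $\zeta=5\times10^{-3}$, with $V(x_0)\le1$. Separation is checked there only at contacts outside the target, which Remark 1 permits. Taking these data as given, Corollary 1 yields $\mathbb E[j_\psi]\le577$, compared with the bound $1144$ in [1]. Both are far above the simulated mean of $13.8$ reported there.

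## REFERENCES

[1] T. Xia and R. K. Cosner, "Reach-avoid certificates for contact-based stochastic hybrid systems," arXiv:2610.17308, 2026.

[2] J. Hu, J. Lygeros, and S. Sastry, "Towards a theory of stochastic hybrid systems," in *Hybrid Systems: Computation and Control*, 2000.

[3] M. L. Bujorianu and J. Lygeros, "Toward a general theory of stochastic hybrid systems," *Lecture Notes in Control and Information Sciences*, 2006.

[4] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[5] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automatic Control*, vol. 52, no. 8, pp. 1415–1428, 2007.

[6] Đ. Žikelić, M. Lechner, T. A. Henzinger, and K. Chatterjee, "Learning control policies for stochastic systems with reach-avoid guarantees," in *AAAI Conference on Artificial Intelligence*, 2023.

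[7] G. Neustroev, M. Giacobbe, and A. Lukina, "Neural continuous-time supermartingale certificates," in *AAAI Conference on Artificial Intelligence*, 2025.

[8] S. P. Meyn and R. L. Tweedie, "Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes," *Advances in Applied Probability*, vol. 25, pp. 518–548, 1993.

[9] M. H. A. Davis, *Markov Models and Optimization*. Chapman & Hall, 1993.

[10] A. Bensoussan and J.-L. Menaldi, "Stochastic hybrid control," *Journal of Mathematical Analysis and Applications*, vol. 249, pp. 261–288, 2000.

[11] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
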